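\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newenvironment{proof}{\noindent\textit{Proof.}\rmfamily}{\hfill$\blacksquare$\vspace{2ex}}

\DeclareMathOperator{\Pb}{\mathbf{P}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\If}{\mathbf{1}}
\DeclareMathOperator{\B}{B}
\DeclareMathOperator{\dist}{dist}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BU}{\mathbb{U}}
\newcommand{\BX}{\mathbb{X}}
\newcommand{\CF}{\mathcal{F}}

\title{A Short Proof of the Closed-Loop Violation Bounds for Scenario-Based Model Predictive Control with Separately Sampled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

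\begin{document}
\maketitle

\begin{abstract}
Scenario-Based Model Predictive Control (SCMPC) replaces a chance constraint by finitely many sampled constraints, some of which may be removed afterwards. Schildbach, Fagiano, Frei and Morari gave sample sizes for keeping the closed-loop frequency of violations below a prescribed level, in expectation and almost surely in the long run. This paper gives a short, self-contained proof, which includes the underlying bound from scenario optimization and covers degenerate programs.

The original sample sizes are obtained under two standard conditions of scenario theory that the original statement omits: the first-step constraint has its own independent samples, and the removed constraints are violated by the solution. Without the first condition the statement is shown to be false. Without the second it is proved with a larger binomial coefficient.
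\end{abstract}

\section{Introduction}\label{Sec:Intro}

In Stochastic Model Predictive Control, the state of a system is allowed to leave its constraint set for a limited share of the time. Scenario-Based Model Predictive Control (SCMPC) pursues this goal by solving, at each time step, a convex program built from $K$ samples of the uncertainty, of which $R$ may be removed.

The main result of Schildbach, Fagiano, Frei and Morari \cite[Sec.\,4.3]{SFFM} tells how to choose $K$ and $R$. If a one-dimensional integral, depending only on $K$, $R$ and the support rank of the first-step constraint, is at most $\ep$, then so is the frequency of closed-loop violations. This is asserted in expectation for every time horizon, and almost surely in the limit.

Most of the difficulty lies in a tail bound for the violation probability, which \cite{SFFM} imports. Campi and Garatti \cite{CG08} prove this bound in three stages: they find the exact distribution for fully supported programs, embed non-degenerate programs into fully supported ones, and reach degenerate programs by `heating and cooling'. Constraint removal is added in \cite{Cal10,CG11}, and the support rank in \cite{SFM}. Finally, \cite{SFFM} passes to the closed loop by martingale convergence and Kronecker's lemma.

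Shorter arguments exist for parts of this chain. For $R=0$, the leave-one-out argument of \cite{CC05} bounds the mean violation probability in a few lines, and no improvement on it is claimed here. Its extension to $R>0$ in \cite{Cal26a} needs a stability property of the removal algorithm. For non-degenerate programs, the tail bound follows from the duality theory of \cite{CG18}, or from an exact beta law and a padding of the support set \cite[Cor.\,4.6]{Cal26b}. Degeneracy is a real obstacle, since a bound on the number of determining constraints does not by itself imply the tail bound \cite{Cal26c}. The latter paper also reports a proof by Zhang and Yang for convex programs whose feasible set has empty interior, which has not been compared with the present one.

This paper replaces the whole chain by one direct argument. After a small random enlargement of the constraints, a decomposition according to the active set gives a linear identity for polynomials. The tail bound is the value of a Taylor polynomial in this identity, and Fatou's lemma undoes the enlargement. The removal coefficient is then a count of subsets, and the closed loop is dominated by coin tosses. No exact distribution, embedding, padding, duality, interior point or martingale theorem is needed. Apart from basic integration theory, only the theorems of Helly and Weierstrass and the strong law of large numbers are used.

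The contribution is this shorter route, and its ingredients have precedents. The use of Helly's theorem goes back to \cite{CC05}, and the moment identity and the random enlargement to \cite{CG08}. Testing the identity on a piecewise polynomial is an idea of \cite{CG18}, the closest precedent of Lemma~\ref{Lem:Taylor}. The union bound over removed sets is that of \cite{Cal10,CG11}, and the coupling with coin tosses is folklore.

The result cannot be proved literally as printed in \cite{SFFM}, where the same samples enter the cost and the constraints of all stages. It is proved here, with unchanged constants, when the first-step constraint is sampled separately, as in \cite{SFM}, and the removed constraints are violated, as in \cite{CG11}. Arbitrary removal is covered with a larger constant.

Section~\ref{Sec:Prob} states the control problem and Section~\ref{Sec:SCMPC} the controller; Section~\ref{Sec:Samples} contains the entire proof; Section~\ref{Sec:Exam} shows that separate sampling cannot be omitted; and Section~\ref{Sec:Conc} concludes.

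\section{Control Problem}\label{Sec:Prob}

The system to be controlled is
\begin{equation}
  x_{t+1}=A(\de_t)x_t+B(\de_t)u_t+w(\de_t),
\end{equation}
with a measured state $x_t\in\BR^n$, a fixed initial state $x_0$, and inputs $u_t\in\BU\subset\BR^m$.

\begin{assumption}[Uncertainty]\label{Ass:Unc}
The uncertainties $\de_0,\de_1,\dots$ and all samples drawn by the controller are independent and identically distributed (i.i.d.).
\end{assumption}

\begin{assumption}[Convexity]\label{Ass:Conv}
The input set $\BU$ is compact and convex, the state constraint set $\BX\subset\BR^n$ is closed and convex, and the stage cost $\ell:\BR^n\times\BR^m\to[0,\infty)$ is convex.
\end{assumption}

Closedness, which ensures that minimizers exist, is tacit in \cite{SFFM}. As in that paper, all sets and maps that occur are taken to be measurable.

A violation at step $t$ is recorded by $M_t:=\If[x_{t+1}\notin\BX]$. The aim is to keep the time average of the $M_t$ below a given level $\ep\in(0,1/2)$. Throughout, $[s]:=\{1,\dots,s\}$, and $\CF_{t-1}$ denotes the history of all uncertainties and samples before time $t$.

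\section{Scenario-Based Model Predictive Control}\label{Sec:SCMPC}

\subsection{The Scenario Program}

At time $t$, the controller plans inputs $z=(u_{0|t},\dots,u_{N-1|t})\in\BR^{Nm}$ by solving
\begin{subequations}\label{Equ:SP}
\begin{align}
  \min_{z\in Z_t}\quad&J_t(z),\\
  \text{s.t.}\quad&A(\de_t^{(k)})x_t+B(\de_t^{(k)})u_{0|t}+w(\de_t^{(k)})\in\BX\quad\forall\,k\in[K].\label{Equ:First}
\end{align}
\end{subequations}
Only the constraints on the first predicted state are displayed. The input constraints and the sampled state constraints of the later stages make up the compact convex set $Z_t\subset\BU^N$. The convex function $J_t$ is the predicted cost, either averaged over sampled trajectories or taken along a nominal one, with an optional terminal cost.

\begin{assumption}[Resolvability]\label{Ass:Res}
(a) At each time step, program \eqref{Equ:SP} is almost surely feasible. (b) Ties are broken by minimizing, in turn, the members of a fixed finite list of real-valued convex functions, the last of which is strictly convex.
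\end{assumption}

Part (b) includes the least-norm and the lexicographic rule, and it is no restriction if minimizers are unique.

\begin{assumption}[Separate Samples]\label{Ass:Sep}
The samples $(\de_t^{(1)},\dots,\de_t^{(K)})$ in \eqref{Equ:First} are independent of $(\CF_{t-1},J_t,Z_t)$.
\end{assumption}

Assumption~\ref{Ass:Sep} is met by drawing $K$ new samples for \eqref{Equ:First}, which does not change the size of the program.

\subsection{Scenario Removal}

\begin{definition}[Removal Algorithm]
A \emph{removal algorithm} inspects program \eqref{Equ:SP} and deletes $R$ of the $K$ constraints \eqref{Equ:First}. It is \emph{strict} if, almost surely, the solution of the remaining program violates every deleted constraint.
\end{definition}

The input $u_t$ is the first planned input of the remaining program. For $R=0$, strictness holds trivially.

\begin{remark}[Origin of the Conditions]
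Neither Assumption~\ref{Ass:Sep} nor strictness is stated in \cite{SFFM}. However, the tail bound used there is taken from \cite{SFM}, where the cost is deterministic and each chance constraint has its own independent samples \cite[Ass.\,2.3]{SFM}. Its removal part builds on \cite{CG11}, where strictness is assumed. An alternative to strictness in \cite{SFM}, for the special class of monotonic constraints, is not treated here.
\end{remark}

\section{Problem Structure and Sample Complexity}\label{Sec:Samples}

In Sections~\ref{Sec:Rank} and~\ref{Sec:Comp}, the time $t$ is fixed and all probabilities are conditional on $(\CF_{t-1},J_t,Z_t)$. Thus $Z:=Z_t$ and the cost are deterministic, while the samples in \eqref{Equ:First} remain i.i.d.\ by Assumption~\ref{Ass:Sep}.

\subsection{Support Rank}\label{Sec:Rank}

\begin{definition}[Support Rank]
The first-step constraint has \emph{support rank} at most $\rho\geq1$ if, for each $x_t$, there is a linear map $\Pi:\BR^{Nm}\to\BR^\rho$ such that almost every sampled instance of it depends on $z$ only through $\Pi z$.
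\end{definition}

In other words, a subspace of codimension at most $\rho$ is left unconstrained, as in \cite{SFFM,SFM}. The choice $\Pi z=u_{0|t}$ shows that $\rho=m$ is always possible. If $B$ is constant and $\BX$ restricts only $Px$, for some $P\in\BR^{l\times n}$, then $\Pi z=PBu_{0|t}$ gives $\rho=l$.

The constraints \eqref{Equ:First} now read $\Pi z\in C_k$, where the $C_k$ are independent copies of a random closed convex set $C\subset\BR^\rho$. For the analysis, they are extended to an infinite i.i.d.\ sequence. The \emph{violation probability} of a fixed plan $z$ is
\[
  V(z):=\Pb[\Pi z\notin C].
\]
It is supposed that $K>R+\rho$, which will be seen to hold for all admissible sample sizes.

Helly's theorem states that a finite family of convex sets in $\BR^\rho$ with empty intersection has a subfamily of at most $\rho+1$ sets with empty intersection. By Assumption~\ref{Ass:Res}(a), almost surely any $\rho+1\leq K$ of the sets $\Pi Z\cap C_k$ intersect. Hence any finite number of them do.

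For each finite index set $I$, the program with the constraints $k\in I$ therefore has a unique solution $z_I$. It is found by minimizing, in turn, convex functions $g_1,\dots,g_p$ (the cost and the tie-break list), of which $g_p$ is strictly convex. Adding constraints that a solution already satisfies does not change it:
\begin{equation}\label{Equ:Add}
  I\subset H\ \text{ and }\ \Pi z_I\in C_k\ \ \forall\,k\in H\quad\Longrightarrow\quad z_H=z_I.
\end{equation}
The following lemmas hold for any program of this form. A set $I$ is called \emph{tight} if $|I|\leq\rho$ and $\Pi z_I$ lies on the boundary $\partial C_k$ for every $k\in I$.

\begin{lemma}[Tight Subsets]\label{Lem:Tight}
If $p=1$, then every finite index set $H$ has a tight subset $I$ with $z_I=z_H$.
\end{lemma}

\begin{proof}
The sets $C_k$, $k\in H$, have a common point, but none in the convex set $\Pi\{z\in Z\,|\,g_1(z)<g_1(z_H)\}$. By Helly's theorem, at most $\rho$ of them already have no common point in this set. Their indices form a set $I$ with $z_I=z_H$, by uniqueness of the minimizer. Choose such an $I$ minimal. If $\Pi z_I$ were interior to $C_k$ for some $k\in I$, then $z_I$ would be a local, hence the global, minimizer for $I\setminus\{k\}$, contrary to minimality.
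\end{proof}

\subsection{Sample Complexity}\label{Sec:Comp}

For $\nu\in(0,1)$, let
\[
  \B(\nu;S,i):=\sum_{j=0}^{i}\binom Sj\nu^j(1-\nu)^{S-j}.
\]
For $i<S$, this is the probability that the $(i+1)$-th smallest of $S$ independent uniform points in $[0,1]$ exceeds $\nu$.

\begin{lemma}[Bound in General Position]\label{Lem:Taylor}
Suppose that $p=1$ and that $\Pb[y\in\partial C]=0$ for every $y\in\BR^\rho$. Then, for all $S\geq\rho$ and $\nu\in(0,1)$,
\begin{equation}\label{Equ:Tail}
  \Pb\bigl[V(z_{[S]})>\nu\bigr]\leq\B(\nu;S,\rho-1).
\end{equation}
\end{lemma}

\begin{proof}
Let $s\geq0$. Almost surely, exactly one tight set $I\subset[s]$ has a solution that satisfies the other $s-|I|$ constraints. Existence is Lemma~\ref{Lem:Tight}. For uniqueness, note that $z_I=z_{[s]}$ by \eqref{Equ:Add}. Moreover, for fixed $I$ and $k\notin I$, independence gives $\Pi z_I\notin\partial C_k$ almost surely. So $I$ must be the active set $\{k\in[s]\,|\,\Pi z_{[s]}\in\partial C_k\}$.

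Define finite measures on $[0,1]$ by $\mu_j(Q):=\Pb\bigl[\,[j]\text{ is tight},\ 1-V(z_{[j]})\in Q\bigr]$. Given the constraints in $I$, each of the others holds at $z_I$ independently with probability $q=1-V(z_I)$. Summing over $I$ yields
\begin{equation}\label{Equ:Dec}
  \Pb\bigl[1-V(z_{[s]})\in Q\bigr]=\sum_{j=0}^{\rho}\int_Q\binom sj q^{s-j}\,d\mu_j(q),
\end{equation}
where terms with $j>s$ are zero. The integrand is the $j$-th derivative of $q^s$, divided by $j!$. Hence the case $Q=[0,1]$ says that
\begin{equation}\label{Equ:Id}
  f(1)=\sum_{j=0}^{\rho}\int_{[0,1]}\frac{f^{(j)}(q)}{j!}\,d\mu_j(q)
\end{equation}
for every monomial $f$, and so for every polynomial.

Now put $a:=1-\nu$. Let $f(q):=q^S$ on $[0,a)$, and continue $f$ on $[a,1]$ by the Taylor polynomial of degree $\rho-1$,
\[
  f(q):=\sum_{j=0}^{\rho-1}\binom Sj a^{S-j}(q-a)^j.
\]
Then \eqref{Equ:Id} also holds for this $f$, with $f^{(\rho)}(a):=0$. Indeed, $f^{(\rho)}$ is continuous except for one jump, so by the Weierstrass theorem it is the pointwise limit of uniformly bounded polynomials on $[0,1]$. Integrate these $\rho$ times from $0$, insert them into \eqref{Equ:Id}, and use bounded convergence.

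Since $f,f',\dots,f^{(\rho)}$ are non-negative, \eqref{Equ:Dec} and \eqref{Equ:Id} give
\[
  \Pb\bigl[V(z_{[S]})>\nu\bigr]=\sum_{j=0}^{\rho}\int_{[0,a)}\frac{f^{(j)}(q)}{j!}\,d\mu_j(q)\leq f(1)=\B(\nu;S,\rho-1),
\]
as claimed.
\end{proof}

\begin{lemma}[Bound without Removal]\label{Lem:Limit}
Inequality \eqref{Equ:Tail} holds for every $p$ and without the condition on $\partial C$.
\end{lemma}

\begin{proof}
Write $z^\star:=z_{[S]}$, and first let $p=1$. For $\eta>0$, enlarge $C$ to
\[
  C^\eta:=\{y\,|\,\dist(y,C)\leq\eta\theta\},
\]
where $\theta$ is an independent uniform variable on $[0,1]$. Enlarge each $C_k$ likewise, with its own $\theta_k$. A fixed $y$ lies on $\partial C^\eta$ only if $\eta\theta=\dist(y,C)$, which has probability zero. So Lemma~\ref{Lem:Taylor} applies to the solution $z^\eta$ and the violation probability $V^\eta$ of the enlarged program.

Let $\eta\to0$ along a sequence. Since $g_1(z^\eta)\leq g_1(z^\star)$, and every cluster point of $z^\eta$ satisfies the original constraints, $z^\eta\to z^\star$. Because $C$ is closed, $\Pi z^\star\notin C$ then implies $\Pi z^\eta\notin C^\eta$ for all small $\eta$. Fatou's lemma gives $V(z^\star)\leq\liminf V^\eta(z^\eta)$ and, applied once more,
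\begin{equation}\label{Equ:Fatou}
  \Pb\bigl[V(z^\star)>\nu\bigr]\leq\liminf_{\eta\to0}\Pb\bigl[V^\eta(z^\eta)>\nu\bigr]\leq\B(\nu;S,\rho-1).
\end{equation}

For $p>1$, use induction. Keep $C^\eta:=C$, and let $z^\eta$ be the solution when the last two functions are merged into the strictly convex function $g_{p-1}+\eta g_p$. Optimality of $z^\star$ and of $z^\eta$ gives
\[
  0\leq g_{p-1}(z^\eta)-g_{p-1}(z^\star)\leq\eta\bigl(g_p(z^\star)-g_p(z^\eta)\bigr).
\]
Thus every cluster point of $z^\eta$ is feasible and no worse than $z^\star$ in any of $g_1,\dots,g_p$. So $z^\eta\to z^\star$, and \eqref{Equ:Fatou} applies again.
\end{proof}

\begin{lemma}[Bound with Removal]\label{Lem:Rem}
Let $\hat z$ be the solution produced by any removal algorithm, and let $\hat r$ be the number of constraints $k\in[K]$ that it violates. For $0\leq r\leq R$ and $\nu\in(0,1)$,
\begin{equation}\label{Equ:Rem}
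  \Pb\bigl[V(\hat z)>\nu,\ \hat r=r\bigr]\leq\binom{r+\rho-1}{r}\B(\nu;K,r+\rho-1).
\end{equation}
\end{lemma}

\begin{proof}
If $I$ is the set of violated constraints, then $\hat z=z_{[K]\setminus I}$ by \eqref{Equ:Add}. For a fixed $I$, the constraints in $I$ are independent of $z_{[K]\setminus I}$. With the non-decreasing function $\varphi(v):=v^r\If[v>\nu]$, the left-hand side of \eqref{Equ:Rem} is therefore at most
\[
  \binom Kr\E\bigl[\varphi\bigl(V(z_{[K-r]})\bigr)\bigr]\leq\binom Kr\E\bigl[\varphi(Y)\bigr].
\]
Here $Y$ is the $\rho$-th smallest of $K-r$ independent uniform points, which stochastically dominates $V(z_{[K-r]})$ by Lemma~\ref{Lem:Limit}.

Now draw $K$ independent uniform points. The last expression is the expected number of $r$-subsets $I$ such that the $\rho$-th smallest point outside $I$ exceeds $\nu$ and all points of $I$. This happens exactly when the $(r+\rho)$-th smallest of all $K$ points exceeds $\nu$ and $I$ is chosen among the $r+\rho-1$ points below it. The expected number is thus the right-hand side of \eqref{Equ:Rem}.
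\end{proof}

For a strict algorithm, $\hat r=R$. For any other, sum \eqref{Equ:Rem} over $r\leq R$, using that $\B$ increases in its last argument and that $\sum_{r\leq R}\binom{r+\rho-1}{r}=\binom{R+\rho}{R}$. In both cases,
\begin{equation}\label{Equ:U}
  \Pb\bigl[V(\hat z)>\nu\bigr]\leq U(\nu):=\min\bigl\{1,\,c\B(\nu;K,R+\rho-1)\bigr\},
\end{equation}
where $c:=\binom{R+\rho-1}{R}$ for a strict algorithm and $c:=\binom{R+\rho}{R}$ otherwise.

\begin{definition}[Admissible Pair]\label{Def:Adm}
The pair $(K,R)$ is \emph{admissible} for the removal algorithm if $\int_0^1U(\nu)\,d\nu\leq\ep$.
\end{definition}

For strict algorithms, this is exactly the test of \cite[Sec.\,4.2]{SFFM}. Each binomial term with $j\leq K$ integrates to $1/(K+1)$, so for $R=0$ the test reads $\rho/(K+1)\leq\ep$. In general the integral is at least $\min\{1,(R+\rho)/(K+1)\}$. As $\ep<1/2$, admissible pairs satisfy $K>R+\rho$, as was supposed above.

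\subsection{Closed-Loop Properties}

\begin{lemma}[Comparison with Coin Tosses]\label{Lem:Coin}
Suppose that $\pi_t:=\Pb[M_t=1\,|\,\CF_{t-1}]\leq\ep$ almost surely for all $t$. Then, on an enlarged probability space, there are i.i.d.\ Bernoulli variables $\bar M_t\geq M_t$ with mean $\ep$.
\end{lemma}

\begin{proof}
Take i.i.d.\ uniform variables $\xi_t$ on $[0,1]$, independent of everything else, and set
\[
  \bar M_t:=\max\Bigl\{M_t,\ \If\Bigl[\xi_t\leq\frac{\ep-\pi_t}{1-\pi_t}\Bigr]\Bigr\}.
\]
Given $\CF_{t-1}$ and $\xi_0,\dots,\xi_{t-1}$, which determine $\bar M_0,\dots,\bar M_{t-1}$, the probability of $\bar M_t=1$ is $\pi_t+(\ep-\pi_t)=\ep$.
\end{proof}

\begin{theorem}\label{The:Main}
Let Assumptions \ref{Ass:Unc}, \ref{Ass:Conv}, \ref{Ass:Res}, \ref{Ass:Sep} hold, let the first-step constraint have support rank at most $\rho$, and let $(K,R)$ be admissible for the removal algorithm in the sense of Definition~\ref{Def:Adm}. Then
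\[
  \E\Bigl[\frac1T\sum_{t=0}^{T-1}M_t\Bigr]\leq\ep\quad\text{for every }T\geq1,
\]
and
\[
  \limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}M_t\leq\ep\quad\text{almost surely}.
\]
\end{theorem}

\begin{proof}
The true uncertainty $\de_t$ is independent of the history and of all samples at time $t$. Conditionally on $(\CF_{t-1},J_t,Z_t)$, the probability of $M_t=1$ is therefore
\[
  \E\bigl[V(\hat z)\bigr]=\int_0^1\Pb\bigl[V(\hat z)>\nu\bigr]\,d\nu\leq\int_0^1U(\nu)\,d\nu\leq\ep,
\]
by \eqref{Equ:U}. Averaging over $(J_t,Z_t)$ gives $\pi_t\leq\ep$, so Lemma~\ref{Lem:Coin} applies. The time average of the $\bar M_t\geq M_t$ has mean $\ep$, and it tends to $\ep$ almost surely by the strong law of large numbers.
\end{proof}

\begin{remark}[Alternative Reading]
Admissibility in \cite{SFFM} might also be read as the hypothesis that the expected one-step violation probability is at most $\ep$ at every state. Under that reading, Lemma~\ref{Lem:Coin} and the last sentence of the proof give both closed-loop theorems of \cite{SFFM}, without separate samples and for any removal algorithm.
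\end{remark}

\section{Counterexamples}\label{Sec:Exam}

The following examples show that Assumption~\ref{Ass:Sep} can be omitted neither for the cost nor for the later stages. In both, $\de_t$ is uniform on $[-1,1]$, $\BU=[-3,3]$, $N=2$ and $(K,R)=(2,0)$. Since $\rho=m=1$, this pair is admissible for $\ep=1/3$. The two first-step samples are denoted by $\alpha$ and $\beta$.

\subsection{Samples Shared with the Cost}\label{Sec:ExCost}

Let
\[
  x^{(1)}_{t+1}=u_t+\de_t,\qquad x^{(2)}_{t+1}=\de_tu_t,\qquad\BX=[-2,2]\times\BR,\qquad\ell(x,u)=|x^{(2)}+3|.
\]
Zero inputs are always feasible. If the cost is summed over the same scenarios as the constraints, as in \cite[Sec.\,3.2]{SFFM}, it equals $(\alpha+\beta)u_{0|t}$ plus a constant.

For $\alpha+\beta<0$, the controller thus applies the largest feasible input $2-\max\{\alpha,\beta\}$, and a violation occurs exactly if $\de_t>\max\{\alpha,\beta\}$. For $\alpha+\beta>0$, symmetrically, a violation occurs exactly if $\de_t<\min\{\alpha,\beta\}$. In both cases the violation probability is
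\[
  \frac12+\frac{|\alpha+\beta|-|\alpha-\beta|}{4},
\]
whose mean is $1/2$ by the symmetry $\beta\mapsto-\beta$. The $M_t$ are i.i.d.\ with mean $1/2>\ep$, so both conclusions of Theorem~\ref{The:Main} fail.

\subsection{Samples Shared with a Later Stage}

For $0<\gamma\leq1/3$, let
\[
  x^{(1)}_{t+1}=u_t+\de_t,\qquad x^{(2)}_{t+1}=|\de_t|+\gamma\de_tu_t,\qquad x^{(3)}_{t+1}=x^{(2)}_t-2u_t,
\]
with $x_0=(0,-6,0)$ and $\BX=[-2,2]\times\BR\times(-\infty,0]$. Inputs equal to $1$ are always feasible. Take the deterministic cost $u_{1|t}+3$, which is the terminal cost $|x^{(1)}+3|$ along the nominal trajectory $\de=0$.

At $t=0$, the feasible interval for $u_{0|0}$ is that of Section~\ref{Sec:ExCost}. If $\alpha$ and $\beta$ are reused to predict the second state, then $u_{0|0}$ minimizes
\[
  \max\bigl\{|\alpha|+\gamma\alpha u_{0|0},\ |\beta|+\gamma\beta u_{0|0}\bigr\}
\]
over this interval. For almost every $(\alpha,\beta)$ and all sufficiently small $\gamma$, the maximum is attained throughout by the sample of larger modulus, whose sign is that of $\alpha+\beta$. The input is then the same as in Section~\ref{Sec:ExCost}. By bounded convergence, $\E[M_0]\to1/2$ as $\gamma\to0$. For small $\gamma$, the first conclusion of Theorem~\ref{The:Main} therefore fails at $T=1$.

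\section{Conclusion}\label{Sec:Conc}

For separately sampled first-step constraints and strict removal, the closed-loop bounds of \cite{SFFM} have been derived with their original sample sizes from one polynomial identity, a limit, a count of subsets and a coupling. Separate sampling cannot be omitted in general. Strictness can be omitted if $\binom{R+\rho-1}{R}$ is replaced by $\binom{R+\rho}{R}$. Whether the smaller coefficient suffices for every removal algorithm is not decided here.

\end{document}
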